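# Differential Privacy: a Staircase Trade-off between Guaranteed Utility and Leakage about the Answer, for Independent Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi bounded the min-entropy leakage of an $\epsilon$-differentially private mechanism by a quantity linear in the number $u$ of individuals. Separately, they bounded the probability of guessing the true answer, for oblivious mechanisms and highly symmetric queries. We prove a trade-off between utility and leakage about the true answer that covers all queries and all mechanisms. Suppose that the answer can be guessed with probability at least $\alpha$ under every prior, and measure leakage under a prior in which individuals are independent. If $\frac1{k+2}<\alpha<\frac1{k+1}$, and $\epsilon$ is below a constant depending on $\alpha$, then the largest possible leakage is
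$$k\log_2(1+\epsilon\sqrt u)+O(\log\log u),$$
for any number of values per individual. For every fixed $\epsilon$ we locate the first two jumps of this staircase exactly, and we show that any fixed $\alpha>\tanh(\epsilon/2)$ forces leakage $O(\log u)$. The upper bound follows from a waist inequality for product distributions, proved by a Borsuk–Ulam argument with matrix coefficients.

## 1 Introduction

**Leakage and utility.** A private query system has to reveal the answer to a query while limiting what it reveals overall. Alvim et al. [1] studied both requirements by treating the system as a channel. They found the largest min-entropy leakage compatible with $\epsilon$-differential privacy. They also found the best probability of guessing the true answer for certain symmetric queries, whose answers form, for instance, an odd ring or a clique. This second result assumes that the mechanism is *oblivious*: it sees the database only through the true answer.

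**Guaranteed utility.** The optimal mechanisms of [1] are correct with the same probability on every database. Their utility is therefore guaranteed to every user, whatever her prior. It is natural to ask how informative an answer can be if it comes with such a guarantee.

**Goal of the paper.** We determine how much can be gained by choosing both the query and the mechanism freely. The ring and the clique turn out to govern the general problem. Every sufficiently informative query obeys the utility bound of a small ring, even if it has no symmetry and the mechanism is not oblivious. Conversely, the utility of a small clique can be approached by queries with polynomially many answers.

**Contribution.** Leakage here concerns the true answer, under a prior with independent individuals.

- If the guaranteed utility exceeds, by a fixed margin, that of a ring with $k+2$ answers, then the leakage is at most $k\log_2(1+\epsilon\sqrt u)+O(\log\log u)$ (Theorem 1).
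- This leakage is attained, up to the second term, at every fixed utility below that of a clique with $k+1$ answers (Theorem 3). For small $\epsilon$, this settles every utility level that is not the reciprocal of an integer.
- At fixed utility above $\tanh(\epsilon/2)$, oblivious mechanisms achieve only bounded leakage (Proposition 1).
- Our main tool is an inequality for partitions of an arbitrary finite product space. It is sharp up to logarithmic factors at every radius (Theorem 2).

**Plan of the paper.** Sections 2 and 3 give the background and the model. Section 4 presents the upper bound and Section 5 the matching construction. Section 6 reviews related work and Section 7 lists what remains open. Proofs are collected in the appendix.

## 2 Background

### 2.1 Differential privacy

Databases are elements of $\mathcal X=\mathit{Val}^u$, where $|\mathit{Val}|=v\ge2$. We write $\operatorname{dist}$ for Hamming distance, and $x\sim x'$ when $\operatorname{dist}(x,x')=1$. A mechanism $\mathcal K$ is a channel $p(z|x)$ from $\mathcal X$ to a discrete set. It is *$\epsilon$-differentially private* if $p(z|x)\le e^\epsilon p(z|x')$ whenever $x\sim x'$.

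### 2.2 Min-entropy and utility

A query is a function $f$ from $\mathcal X$ onto a set $\mathcal Y$ of answers. Its *classes* are the sets $A_y=f^{-1}(y)$. A prior on the database $X$ determines the joint distribution of $Y=f(X)$ and the output $Z$. With logarithms to base 2, put
$$H_\infty(Y)=-\log\max_y p(y),\qquad \mathcal U(Y,Z)=\sum_z\max_y p(y,z),$$
$$I_\infty(Y;Z)=H_\infty(Y)+\log\mathcal U(Y,Z).$$
Thus $\mathcal U$ is the probability of guessing $Y$ from $Z$, and $I_\infty(Y;Z)$ is the leakage about the answer. We also use
$$\operatorname{Ring}_\epsilon(n)=\Big(\sum_{i=0}^{n-1}e^{-\epsilon\lceil i/2\rceil}\Big)^{-1},\qquad \operatorname{Clique}_\epsilon(n)=\frac1{1+(n-1)e^{-\epsilon}}.$$
For odd rings and for cliques with $n$ equally likely answers, these are the optimal utilities of [1, Theorem 4]. Both increase with $\epsilon$ and tend to $1/n$ as $\epsilon\to0$. They coincide for $n\le3$. As $n\to\infty$, $\operatorname{Ring}_\epsilon(n)$ decreases to $\tanh(\epsilon/2)$.

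## 3 A model of guaranteed utility

**Definition 1.** The *guaranteed utility* of $\mathcal K$ for $f$ is the minimum of $\mathcal U(Y,Z)$ over all priors on $\mathcal X$.

For example, it is at least $\alpha$ if $p(f(x)|x)\ge\alpha$ for every $x$.

**Definition 2.** $\Lambda(u,v,\epsilon,\alpha)$ is the supremum of $I_\infty(Y;Z)$ over all product priors, all queries $f$, and all $\epsilon$-differentially private mechanisms with guaranteed utility at least $\alpha$ for $f$.

For these mechanisms,
$$H_\infty(Y)+\log\alpha\le I_\infty(Y;Z)\le H_\infty(Y).\tag{1}$$
So $\Lambda$ also measures the largest min-entropy of a query that can be answered with guarantee $\alpha$.

The inequality $I_\infty(Y;Z)\le\log\sum_z\max_xp(z|x)$ and [1, Theorem 1] give
$$\Lambda\le u\log\frac{ve^\epsilon}{v-1+e^\epsilon}.\tag{2}$$
For leakage about the whole database, a utility requirement cannot improve this bound, since the query may be constant. For leakage about the answer, it improves it exponentially.

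## 4 Leakage

A *rainbow $n$-path* is a sequence $x_1\sim\dots\sim x_n$ with $n$ different answers. A utility guarantee limits how many answers can occur close together.

**Lemma 1.** *Suppose that an $\epsilon$-differentially private mechanism has guaranteed utility at least $\alpha>0$ for $f$. Then $f$ takes at most $e^{\epsilon M}/\alpha$ values on any ball of radius $M$. If $f$ has a rainbow $n$-path, then $\alpha\le\operatorname{Ring}_\epsilon(n)$.*

In particular, $\alpha>\operatorname{Ring}_\epsilon(2)$ forces $f$ to be constant. Our main result treats the larger rings.

**Theorem 1.** *Fix an integer $k\ge1$, a number $\epsilon_0>0$, and $\alpha>\operatorname{Ring}_{\epsilon_0}(k+2)$. There is $C=C(k,\epsilon_0,\alpha)$ with the following property. Let $u,v\ge2$ and $0<\epsilon\le\epsilon_0$. If an $\epsilon$-differentially private mechanism has guaranteed utility at least $\alpha$ for $f$, then under every product prior*
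$$I_\infty(Y;Z)\le H_\infty(Y)\le k\log(1+\epsilon\sqrt u)+\tfrac{5k}2\log\log u+C.$$

It rests on the fact that a query with few answers locally must have one likely answer.

**Theorem 2.** *Fix integers $k,D\ge1$. There are $c>0$ and $u_0$, depending only on $k$ and $D$, such that the following hold for all $u\ge u_0$, all $v$, all product distributions $\mu$ on $\mathit{Val}^u$, and all queries $f$.*

*(a) If $f$ has no rainbow $(k+2)$-path and takes at most $D$ values on every ball of radius $k$, then*
$$\max_y\mu(A_y)\ge c\,\big(\sqrt u\,\log^{3/2}u\big)^{-k}.$$

*(b) If $f$ takes at most $k+1$ values on every ball of radius $M$, where $M\ge k$, then*
$$\max_y\mu(A_y)\ge c\left(\frac{\min\{1,M/\sqrt u\}}{\log^{5/2}u}\right)^k.$$

The query of Section 5.2 shows that both parts are sharp up to the logarithms (in (a), for $D\ge k+1$).

The difficulty is to obtain $\sqrt u$. A topological argument would join independent random databases by paths, fill in triangles and higher simplices, and show that one class meets many of them. But a path has about $u$ steps, so this loses a factor $u$ in each dimension.

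We instead interpolate between two databases by linear operators. These are functions of a single operator that changes one individual at a time and has only about $\sqrt u$ typical eigenvalues. If size is measured by rank, each dimension then costs only about $\sqrt u$. The operators do not commute, so they do not describe actual databases. However, the topological argument only needs to exchange operators that act on different tensor factors, and those do commute.

## 5 Utility

### 5.1 A bound for oblivious mechanisms

**Proposition 1.** *Let $t=\tanh(\epsilon/2)$. An oblivious $\epsilon$-differentially private mechanism for a query with $r$ answers has guaranteed utility at most $t+(1-t)/r$.*

Thus, for $\alpha>t$, oblivious mechanisms leak at most $\log\frac{1-t}{\alpha-t}$ bits about the answer, however large $u$ is.

### 5.2 Constructing a matching query and mechanism

Take $k$ disjoint groups of $\lfloor u/k\rfloor$ individuals. In each group, count the individuals whose value lies in a fixed set of $\lfloor v/2\rfloor$ values. This gives a vector $\operatorname{cnt}(x)\in\mathbb Z^k$, which we round using the classical cover by $k+1$ shifted grids.

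Fix an integer $M\ge1$. For $i\in\{0,\dots,k\}$, remove from $\mathbb Z$ the integers whose residue modulo $2M(k+1)$ lies in $[2Mi,2M(i+1))$. An *$i$-box* is a product of $k$ of the remaining intervals. Each coordinate of a point rules out exactly one $i$, so every point lies in some $i$-box. Let $f_M(x)$ consist of the least $i$ for which $\operatorname{cnt}(x)$ lies in an $i$-box, together with that box.

For a query $f$ and a parameter $0<\gamma\le\epsilon$, define
$$p(y|x)=\begin{cases}\alpha&\text{if }y=f(x),\\ \alpha\,e^{\gamma-\epsilon}e^{-\gamma\operatorname{dist}(x,A_y)}&\text{otherwise.}\end{cases}\tag{3}$$
The remaining probability goes to an extra output $\bot$.

**Theorem 3.** *Fix $k\ge1$ and $\theta>0$. Let $u\ge k$, $v\ge2$, $\epsilon>0$ and $0<\alpha\le(1-2\theta)\operatorname{Clique}_\epsilon(k+1)$. For suitable $M$ and $\gamma$, formula (3) defines an $\epsilon$-differentially private mechanism with guaranteed utility at least $\alpha$ for $f_M$. Under the uniform prior,*
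$$H_\infty(Y)\ge k\log\big(1+\min\{\epsilon,1\}\sqrt u\big)-C(k,\theta).$$

Theorems 1 and 3, together with (1) and the limits in Section 2.2, give the staircase.

**Corollary 1.** *Let $k\ge1$. The following hold as $u\to\infty$, uniformly in $v\ge2$.*

1. *For fixed $\alpha\in(\frac1{k+2},\frac1{k+1})$ there is $\epsilon_0>0$ such that, uniformly in $0<\epsilon\le\epsilon_0$,*
$$\Lambda=k\log(1+\epsilon\sqrt u)+O(\log\log u).$$
2. *For fixed $\epsilon>0$ and fixed $\alpha$ with $\operatorname{Ring}_\epsilon(k+2)<\alpha<\operatorname{Clique}_\epsilon(k+1)$,*
$$\Lambda=\tfrac k2\log u+O(\log\log u).$$
3. *For fixed $\epsilon>0$ and fixed $\alpha\in(\tanh(\epsilon/2),1]$, we have $\Lambda=O(\log u)$.*

For $k=1,2$, the intervals in item 2 are nonempty and adjacent for every $\epsilon$. The first two jumps therefore occur exactly at $1/(1+e^{-\epsilon})$ and $1/(1+2e^{-\epsilon})$.

**Example 1.** Take $e^\epsilon=2$, as in the examples of [1]. For $v=2$, the bound (2) is about $0.415\,u$. The actual values are:

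| Guaranteed utility | Largest leakage about the answer |
|---|---|
| $2/3<\alpha\le1$ | $0$ |
| $1/2<\alpha<2/3$ | $\frac12\log u+O(\log\log u)$ |
| $4/9<\alpha<1/2$ | $\log u+O(\log\log u)$ |

Both assumptions of the model are needed.

**Proposition 2.** *Fix $\epsilon>0$ and $v=2$, and let $u\to\infty$.*

*(a) Under correlated priors, any fixed guaranteed utility $0<\alpha<\operatorname{Clique}_\epsilon(2)$ is compatible with $I_\infty(Y;Z)=\Omega(u)$.*

*(b) If utility is required only under the uniform prior, then utility $1-o(1)$ is compatible with $I_\infty(Y;Z)=\Omega(u^{1/4})$ under that prior.*

## 6 Related work

Bounds on the min-entropy leakage of private mechanisms are due to Barthe and Köpf [3] and Alvim et al. [1]. The journal version [2] extends the utility results to wider families of symmetric answer graphs. Ghosh, Roughgarden and Sundararajan [4] and Brenner and Nissim [5] study universal optimality among oblivious mechanisms. Schmutte and Yoder [6] show that obliviousness can lose utility. D'Oliveira, Médard and Sadeghi [7] and Gu et al. [8] optimize mechanisms on the database graph for a given query and given boundary values. These works do not bound the entropy of every query that admits a given guarantee. Lemma 1 is a standard packing argument, as in Hardt and Talwar [9].

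Thresholds of the form $1/(k+1)$, or lists of size $k+1$, also arise for topological reasons in replicable learning. See Dixon, Pavan, Vander Woude and Vinodchandran [10], who also round using partitions with few cells near each point, and Chase, Moran and Yehudayoff [11]. There the dimension comes from a specified learning task. Here it must be extracted from the entropy of an arbitrary function.

Theorem 2 is a waist inequality in the sense of Gromov [12, 13]. For $k=1$ on the uniform binary cube, the scale $u^{-1/2}$ is that of Harper's vertex-isoperimetric theorem [14]. For general $k$, the closest published results we know are those of Karasev [15] and Matdinov [16], who find a large class in every coloring of a fine grid with multiplicity $k+1$. Their focus is the dependence on the side length. Karasev's constant decays as $u^{-k}$ in the dimension $u$, whereas locating the steps of the staircase requires $u^{-k/2}$, uniformly in the alphabet.

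The proof borrows several ideas. Rotating the discrete cube inside a matrix algebra is due to Ben Efraim and Lust-Piquard [17], who used it for Poincaré inequalities. Interpolation on the typical Hamming weights is familiar from probabilistic polynomials [18]. Relative dimension replaces probability in the quantum local lemma [19]. Our differential forms are operator versions of Whitney forms. The deleted-product method comes from Bárány, Shlosman and Szűcs [20], the final obstruction is a chain version of Dold's theorem [21], and divided powers in the bar resolution go back to Cartan (see [22, Chapter V]).

## 7 Conclusion and future work

For independent individuals and small $\epsilon$, the information in an answer with guaranteed utility comes in whole units of about $\log(1+\epsilon\sqrt u)$ bits. Each unit is what one rounded count provides, and no other query does better to leading order.

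For fixed $\epsilon$, our results do not locate the jumps after the second exactly, and they give no new upper bound when $\alpha\le\tanh(\epsilon/2)$. The values at the jumps, and the need for the $\log\log u$ term, also remain open.

## Appendix

### Notation

We write $A^{+\rho}$ for the set of databases within distance $\rho$ of $A$. In Lemmas 2–6, $\mu$ is uniform and $k\ge1$ is fixed.

Choose a prime $q$ with $(k+1)u<q\le2(k+1)u$. Linear algebra is over $\mathbb F=\mathbb F_q$ unless stated otherwise. The *relative dimension* $\operatorname{rd}$ of a subspace is its dimension divided by that of the ambient space. It is subadditive under sums and multiplicative under tensor products.

Let $V=\mathbb F^{\mathcal X}=(\mathbb F^v)^{\otimes u}$, and call its $u$ factors *rows*. Take one *copy* of $V$ for each pair $(n,l)$ with $0\le n\le kq+1$ and $0\le l<q$. We call $n$ the *layer* of the copy. Let $W$ be the tensor product of all copies.

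A *face* of dimension $j$ is a tuple $I=(i_0,\dots,i_j)$ of distinct copies. Its boundary is $\partial I=\sum_{a=0}^j(-1)^a(I\setminus i_a)$, or zero when $j=0$. Let $W_I$ be the tensor product of the copies in $I$. Operators on $W_I$ extend to $W$ by the identity.

Let $C_j=\bigwedge^{j+1}\mathbb F^{\mathcal Y}$, $j\ge0$, be the chain complex of the simplex with vertex set $\mathcal Y$. After ordering $\mathcal Y$, the subsets $\sigma\subseteq\mathcal Y$ of size $j+1$ form a basis of $C_j$.

### Proofs: Leakage

**Proof of Lemma 1.** Let $x_1,\dots,x_n$ have distinct answers, let $x$ be any database, and put $S=\sum_ie^{-\epsilon\operatorname{dist}(x,x_i)}$. Give $x_i$ the prior probability $\pi_i=e^{-\epsilon\operatorname{dist}(x,x_i)}/S$. Privacy gives $\pi_ip(z|x_i)\le p(z|x)/S$, so $\alpha\le1/S$. Take $x$ to be the center of the ball, or a middle vertex of the path. ∎

#### A chain map with operator coefficients

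Fix a face $I=(i_0,\dots,i_j)$. For $1\le a\le j$, let $S_{a,t}$ exchange row $t$ of copies $i_{a-1}$ and $i_a$. The operators $\Pi_{a,t}=(1-S_{a,t})/2$, $1\le t\le u$, are commuting idempotents. Define
$$U_a(s)=\prod_{t=1}^u(1-\Pi_{a,t}+s\Pi_{a,t})=\sum_{n=0}^us^nE_{a,n}.$$
The $E_{a,n}$ are idempotents with sum $1$, and $E_{a,n}E_{a,n'}=0$ for $n\ne n'$. We have $U_a(s)^{-1}=U_a(s^{-1})$ and $U_a(1)=1$. The operator $U_a(-1)$ exchanges the two copies.

Let $P_y$ be the coordinate projection onto the basis vectors whose database in copy $i_0$ lies in $A_y$. Put
$$U=U_j(s_j)\cdots U_1(s_1),\qquad Q_y=Q_y^I=UP_yU^{-1}.$$
The $Q_y$ are Laurent polynomials in $s_1,\dots,s_j$ with exponents in $[-u,u]$, and $\sum_yQ_y=1$. Using the formal differential $\mathrm d$ in these variables, define
$$\Omega_n=\sum_{y_0,\dots,y_n}Q_{y_0}\,\mathrm dQ_{y_1}\cdots\mathrm dQ_{y_n}\otimes(y_0\wedge\dots\wedge y_n).$$

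Define a linear functional by $\int s^{m-1}\mathrm ds=((-1)^m-1)/m$ if $q\nmid m$, and $0$ otherwise. Then
$$\int h'(s)\,\mathrm ds=h(-1)-h(1)\tag{4}$$
for every Laurent polynomial $h$ with exponents in $(-q,q)$. A $j$-form is integrated by applying this functional, in each variable, to its coefficient of $\mathrm ds_1\cdots\mathrm ds_j$. Set
$$w(I)=\int\Omega_j=\sum_{|\sigma|=j+1}w_\sigma(I)\otimes\sigma,\qquad w_\sigma(I)\in\operatorname{End}(W_I).$$
For $j=0$ this means $w(I)=\sum_yP_y\otimes y$.

**Lemma 2.** *Suppose $f$ has no rainbow $(k+2)$-path. Then $w(I)=0$ whenever $\dim I>k$, and $\partial w(I)=w(\partial I)$ for every face $I$.*

*Proof.* Let $\mathcal O$ be the span of the operators on $W_I$ that act only on row $t$ of the copies in $I$, for some $t$. It contains the identity. Its elements send a basis vector to a combination of basis vectors whose databases in copy $i_0$ are at distance at most one from the original.

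The operator $U$ is a tensor product over rows, so $\Theta=U^{-1}\mathrm dU$ has all its coefficients in $\mathcal O$. Also $\mathrm dQ_y=U(\Theta P_y-P_y\Theta)U^{-1}$. For distinct $y_0,\dots,y_j$, the relations $P_{y_{a-1}}P_{y_a}=0$ give
$$Q_{y_0}\mathrm dQ_{y_1}\cdots\mathrm dQ_{y_j}=U\,P_{y_0}\Theta P_{y_1}\cdots\Theta P_{y_j}\,U^{-1}.\tag{5}$$
A nonzero entry of the middle product requires a rainbow $(j+1)$-path. This proves the first claim. The second then needs checking only for $1\le j\le k+1$.

In $\partial\Omega_j$, the term that omits $y_a$ vanishes for $a\ge1$, because $\sum_y\mathrm dQ_y=0$. The term that omits $y_0$ is $\mathrm d\Omega_{j-1}$. Let $\omega_a$ be the component of $\Omega_{j-1}$ that does not contain $\mathrm ds_a$. Its exponents of $s_a$ have absolute value at most $ju<q$. By (4),
$$\partial w(I)=\int\mathrm d\Omega_{j-1}=\sum_{a=1}^j(-1)^{a-1}\Big(\int\omega_a|_{s_a=-1}-\int\omega_a|_{s_a=1}\Big).$$

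After conjugation by $U_1,\dots,U_{a-1}$, the operator $P_y$ acts only on copies $i_0,\dots,i_{a-1}$. This identifies the boundary terms.

- At $s_a=-1$, the next conjugation renames $i_{a-1}$ as $i_a$. So $Q_y^I$ becomes $Q_y^{I\setminus i_{a-1}}$ in the remaining variables, and the integral is $w(I\setminus i_{a-1})$.
- At $s_a=1$ with $a<j$, the later conjugations have no effect. So $Q_y^I$ does not depend on $s_j$, and $\omega_a$ vanishes.
- At $s_j=1$, we get $Q_y^{I\setminus i_j}$, and the integral is $w(I\setminus i_j)$.

The sum is therefore $\sum_{a=0}^j(-1)^aw(I\setminus i_a)$. ∎

Let $R_y(I)\subseteq W_I$ be the sum of the images of $w_\sigma(I)$ over all $\sigma\ni y$. It plays the role of the event that the face $I$ meets the class $A_y$. Put
$$L=\lfloor2\sqrt{ku\ln u}\rfloor+1,\qquad\delta=2u^{-2k}.$$

**Lemma 3.** *Let $\dim I\le k$. For every integer $b\ge1$,*
$$\operatorname{rd}R_y(I)\le\lceil L/b\rceil^k\big(\mu(A_y^{+kb})+k\delta\big).\tag{6}$$
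*If $f$ takes at most $D$ values on every ball of radius $k$, then also*
$$\operatorname{rd}R_y(I)\le L^k\big((k+1)(k3^kD)^k\mu(A_y)+k\delta\big).\tag{7}$$

*Proof.* Let $j=\dim I$, and let $\mathcal E_a$ be the span of $E_{a,0},\dots,E_{a,u}$. Products of spaces denote spans of products.

*The cost of one variable.* The image of $E_{a,n}$ has relative dimension $\binom un\xi^n(1-\xi)^{u-n}$, where $\xi=(v-1)/(2v)$. Call $n$ *typical* if $|n-\xi u|\le\sqrt{ku\ln u}$. There are at most $L$ typical values. By Hoeffding's inequality, the sum $N_a$ of the images for atypical $n$ has $\operatorname{rd}N_a\le\delta$.

Consider $T=\sum_t\Pi_{a,t}=\sum_nnE_{a,n}$, which belongs to $\mathcal O$. Since $q>u$, we can interpolate on the typical values. So each element of $\mathcal E_a$ is a polynomial in $T$ of degree less than $L$, plus an operator with image in $N_a$. With $m=\lceil L/b\rceil$, it follows that for every subspace $H$,
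$$\mathcal E_aH\subseteq N_a+\sum_{i=0}^{m-1}T^{ib}\mathcal O^{b-1}H.\tag{8}$$

For $B\in\mathcal O$, the coefficients of $U_a^{-1}BU_a$ lie in $\mathcal O$. Comparing coefficients in $BU_a=U_a(U_a^{-1}BU_a)$ gives $\mathcal O\mathcal E_a\subseteq\mathcal E_a\mathcal O$. We can therefore apply (8) for $a=j,\dots,1$, moving the powers of $\mathcal O$ to the right each time. This yields
$$\operatorname{rd}(\mathcal E_j\cdots\mathcal E_1H)\le m^j\big(\operatorname{rd}(\mathcal O^{j(b-1)}H)+j\delta\big).\tag{9}$$

*The starting subspace.* On a single row, $U$ has exponents in $\{0,1\}$ and $U^{-1}$ has exponents in $\{-1,0\}$. Hence all exponents in $\Theta$ lie in $\{-1,0,1\}$, and the set $\mathcal B\subseteq\mathcal O$ of its coefficients has at most $k3^k$ elements.

Let $H$ be the sum of the images of all operators
$$P_{y_0}B_1P_{y_1}\cdots P_{y_{a-1}}B_aP_y,\qquad 0\le a\le j,\quad B_i\in\mathcal B,\quad y_i\in\mathcal Y.$$
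An integral is a linear combination of Laurent coefficients, so (5) gives $R_y(I)\subseteq\mathcal E_j\cdots\mathcal E_1H$.

Vectors in $\mathcal O^{j(b-1)}H$ are supported on basis vectors whose database in copy $i_0$ lies in $A_y^{+jb}$. Thus (9) gives (6).

For (7), apply the operators defining $H$ to a basis vector whose database in copy $i_0$ is $x$. The result is zero unless $x\in A_y$ and all the $y_i$ occur within distance $k$ of $x$. So each such basis vector contributes at most $(k+1)(k3^kD)^k$ spanning vectors to $H$. Now use (9) with $b=1$. ∎

#### A topological obstruction with few cells

A *cell* is a tensor $I_0\otimes\dots\otimes I_{q-1}$ of pairwise disjoint faces. Its degree is the sum of their dimensions. Cells span a chain complex $\mathcal D$ under the usual tensor-product boundary. The cyclic group $G=\langle g\rangle$ of order $q$ acts on $\mathcal D$ by rotating the factors, with the usual graded signs. Put
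$$\nu=1+g+\dots+g^{q-1},\qquad \lambda_n=\begin{cases}g-1&n\text{ odd},\\ \nu&n\text{ even}.\end{cases}$$

**Lemma 4.** *Let $\ell=2\log q+1$. There are chains $c_n\in\mathcal D_n$, for $0\le n\le kq+1$, such that $c_0$ is a single cell, $\partial c_n=\lambda_nc_{n-1}$ for $n\ge1$, and $c_n$ involves at most $q2^q(8\ell)^n$ cells.*

*Proof.* We build such chains in the bar resolution and then map them to $\mathcal D$.

*Step 1: chains over a small alphabet.* The bar resolution is the free $\mathbb Z[G]$-module on words $[a_1|\cdots|a_n]$ with letters in $\mathbb Z/q$, with boundary
$$\partial[a_1|\cdots|a_n]=g^{a_1}[a_2|\cdots|a_n]+\sum_{i=1}^{n-1}(-1)^i[\cdots|a_i+a_{i+1}|\cdots]+(-1)^n[a_1|\cdots|a_{n-1}].$$
We use one standard fact [22, V.5]: for abelian $G$, the signed shuffle product of words is associative and graded commutative, and $\partial$ satisfies the graded Leibniz rule. Note that $[1]\cdot[1]=0$.

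For certain positive integers $a$, we construct 2-chains $\tau_a$ with
$$\partial\tau_a=(1+g+\dots+g^{a-1})[1]-[a].$$
Start with $\tau_1=0$. Given $\tau_a$ and $\tau_{a'}$, the chain $\tau_{a+a'}=\tau_a+g^a\tau_{a'}+[a|a']$ has the required boundary. By doubling and adding one, we reach $q$ in at most $2\log q$ steps. Then $\tau=\tau_q+[0|0]$ uses at most $\ell$ different letters and satisfies $\partial\tau=\nu[1]$.

The shuffle power $\tau^m$ is divisible by $m!$. Indeed, its terms are indexed by ordered partitions of $2m$ positions into pairs, with a term of $\tau$ assigned to each pair. Reordering the pairs acts freely on these indices and changes neither the term nor its sign.

Put $\tilde c_{2m}=\tau^m/m!$ and $\tilde c_{2m+1}=[1]\cdot\tilde c_{2m}$. The Leibniz rule gives $\partial\tilde c_n=\lambda_n\tilde c_{n-1}$. Each $\tilde c_n$ is a $\mathbb Z[G]$-combination of at most $\ell^n$ words.

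*Step 2: a map to $\mathcal D$.* For a face $I$ in layers below $n$, let $\kappa_l(I)$ be $I$ with the copy $(n,l)$ prepended. Let $\pi_l(I)$ be the vertex $(n,l)$ if $\dim I=0$, and zero otherwise. Then $\partial\kappa_l+\kappa_l\partial=1-\pi_l$. On cells in layers below $n$, define
$$h_n=\sum_{l=0}^{q-1}\pi_0\otimes\dots\otimes\pi_{l-1}\otimes\kappa_l\otimes1\otimes\dots\otimes1.$$
This preserves disjointness. By telescoping, $\partial h_n+h_n\partial=1-\pi_0\otimes\dots\otimes\pi_{q-1}$.

Define a $G$-linear map $F$ by sending the empty word to $c_0=(0,0)\otimes\dots\otimes(0,q-1)$, and each word $\mathbf a$ of length $n\ge1$ to $h_nF(\partial\mathbf a)$. Inductively, $F(\partial\mathbf a)$ is a cycle in layers below $n$, and its coefficients sum to zero when $n=1$. Hence $\partial F(\mathbf a)=F(\partial\mathbf a)$. Set $c_n=F(\tilde c_n)$.

*Step 3: counting cells.* Unfolding the recursion writes $F(\mathbf a)$ as a linear combination of expressions
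$$h_ng^{b_n}h_{n-1}g^{b_{n-1}}\cdots h_1g^{b_1}c_0.\tag{10}$$
By induction from the boundary formula, $b_n,\dots,b_1$ are the sums of consecutive, possibly empty, blocks that form an initial segment of $\mathbf a$. There are at most $\binom{2n}n\le4^n$ choices of blocks.

Each expression (10) contains at most one cell with a given dimension vector $(\dim I_0,\dots,\dim I_{q-1})$. To see this, note that the $l$-th term of $h_n$ raises entry $l$ by one and makes it the first positive entry. The new vector thus determines both $l$ and the old vector, and induction applies.

There are at most $2^{n+q}$ dimension vectors of sum $n$. Allowing for the $q$ translates by $G$, the chain $c_n$ has at most $q\,\ell^n4^n2^{n+q}$ cells. ∎

**Lemma 5.** *Suppose $f$ has at most $2^u$ answers and no rainbow $(k+2)$-path. Then $\operatorname{rd}R_y(I)>\frac18(8\ell)^{-k}$ for some answer $y$ and some face $I$ of dimension at most $k$.*

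*Proof.* Suppose not. By Lemma 2, $R_y(I)=0$ for faces of higher dimension. For each answer $y$ and each cell $I_0\otimes\dots\otimes I_{q-1}$ occurring in $c_0,\dots,c_{kq}$, consider the subspace
$$R_y(I_0)\otimes\dots\otimes R_y(I_{q-1})\otimes(\text{all other copies})\subseteq W.$$
There are at most $2q2^q(8\ell)^{kq}$ such cells, and at most $2^u\le2^{q/2}$ answers. The sum of all these subspaces therefore has relative dimension at most
$$2^{q/2}\cdot2q2^q(8\ell)^{kq}\cdot8^{-q}(8\ell)^{-kq}=2q\,2^{-3q/2}<1.$$
Choose a linear functional $\varphi$ that vanishes on this sum, and a vector $\psi\in W$ with $\varphi(\psi)=1$.

Define $\Psi:\mathcal D\to C^{\otimes q}$ by
$$\Psi(I_0\otimes\dots\otimes I_{q-1})=\sum_{\sigma_0,\dots,\sigma_{q-1}}\varphi\big(w_{\sigma_0}(I_0)\cdots w_{\sigma_{q-1}}(I_{q-1})\psi\big)\,\sigma_0\otimes\dots\otimes\sigma_{q-1}.$$
By Lemma 2, this is a degree-preserving chain map. The operators in each product act on disjoint sets of copies, so they commute. Hence $\Psi$ commutes with the rotation $g$.

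Put $e_n=\Psi(c_n)$, so that $\partial e_n=\lambda_ne_{n-1}$. The coefficients of $e_0$ sum to $\varphi(\psi)=1$. Also $e_{kq+1}=0$, because a cell of that degree has a face of dimension greater than $k$.

Let $\mathcal N\subseteq C^{\otimes q}$ be the subcomplex spanned by the tuples with $\bigcap_l\sigma_l=\emptyset$. By the choice of $\varphi$, every $e_n$ lies in $\mathcal N$. No such tuple is constant and $q$ is prime, so each $\mathcal N_n$ is a free $\mathbb F[G]$-module. In a free module, $\ker\lambda_n=\operatorname{im}\lambda_{n-1}$.

We show by downward induction that
$$e_n\in\partial\mathcal N_{n+1}+\lambda_n\mathcal N_n.$$
This holds for $n=kq+1$. If $e_n=\partial a+\lambda_na'$ with $n\ge1$, then taking boundaries gives $\lambda_n(e_{n-1}-\partial a')=0$. Hence $e_{n-1}-\partial a'\in\lambda_{n-1}\mathcal N_{n-1}$, as required.

We conclude that $e_0\in\partial\mathcal N_1+\nu\mathcal N_0$. In characteristic $q$, the coefficients of every such chain sum to zero. This is a contradiction. ∎

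#### From neighborhoods to classes

Bound (6) involves neighborhoods, which can be much larger than the classes themselves. The next lemma removes this problem by changing the query.

**Lemma 6.** *Let $f$ have $r$ classes, each of measure at most $\beta$, and let $\rho\ge1$ be an integer. Suppose $f$ takes at most $k+1$ values on every ball of radius $M$, where $M\ge(\rho+1)\log r+\rho$. Then there is a query $f'$, with at most $r$ answers, that takes at most $k+1$ values on every ball of radius $\rho$, and each of whose classes has a $\rho$-neighborhood of measure at most $2(k+1)\beta$.*

*Proof.* Put $\mathcal Y_0=\mathcal Y$ and
$$\mathcal Y_{i+1}=\big\{y\in\mathcal Y_i:\ \mu\big(A_y^{+M}\cap f^{-1}(\mathcal Y_i)\big)>2(k+1)\beta\big\}.$$
Each database lies in at most $k+1$ of the sets $A_y^{+M}$. The displayed measures therefore sum to at most $(k+1)\beta|\mathcal Y_i|$, and $|\mathcal Y_{i+1}|\le|\mathcal Y_i|/2$. So $\operatorname{lev}(y)=\max\{i:y\in\mathcal Y_i\}$ is at most $\log r$.

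Let $f'(x)$ be an answer $y$ that minimizes $\operatorname{dist}(x,A_y)+(\rho+1)\operatorname{lev}(y)$. Suppose that $f'(x)=y$ and $\operatorname{dist}(x,x')\le\rho$.

Comparing $y$ with $f(x)$ gives $\operatorname{dist}(x,A_y)\le(\rho+1)\log r$, so $x'\in A_y^{+M}$. For a given $x'$, this leaves at most $k+1$ possibilities for $y$.

Comparing $y$ with $f(x')$ gives $(\rho+1)\operatorname{lev}(y)\le\rho+(\rho+1)\operatorname{lev}(f(x'))$, so $f(x')\in\mathcal Y_{\operatorname{lev}(y)}$. The $\rho$-neighborhood of the new class of $y$ is thus contained in $A_y^{+M}\cap f^{-1}(\mathcal Y_{\operatorname{lev}(y)})$. This set has measure at most $2(k+1)\beta$ by the definition of $\operatorname{lev}(y)$. ∎

#### The upper bounds

**Proof of Theorem 2.** We first reduce to the uniform distribution. A product distribution with rational probabilities is the image of the uniform distribution over a larger alphabet under a coordinatewise map. This map does not increase distances. So composing $f$ with it preserves the hypotheses and the probabilities of the answers. Our constants do not depend on the alphabet, and general product distributions follow by continuity.

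Let $\beta$ be the claimed lower bound, and suppose that every class has measure less than $\beta$. We choose $c$ small and then $u_0$ large, so that in particular $\beta\ge u^{-k}$. While two classes have measure at most $\beta/2$, merge them. This preserves the hypotheses and leaves
$$r\le2/\beta+1\le u^{k+1}\le2^u$$
classes, each of measure at most $\beta$. Note also that $kL^k\delta=o(\log^{-k}u)$, while the threshold in Lemma 5 is $\Omega(\log^{-k}u)$. All implied constants depend only on $k$ and $D$.

(a) By (7), every $R_y(I)$ with $\dim I\le k$ has relative dimension at most $(O(c)+o(1))\log^{-k}u$. For small $c$ and large $u$, this contradicts Lemma 5.

(b) A path on $k+2$ vertices lies in a ball of radius $k$. Put $K=3k(k+1)$. If $M<K\log u$, the claim follows from (a) with $D=k+1$, after decreasing $c$.

Otherwise let $b=\lfloor M/(K\log u)\rfloor\ge1$ and $\rho=kb$. Then $(\rho+1)\log r+\rho\le Kb\log u\le M$, so Lemma 6 applies. The resulting query $f'$ has no rainbow $(k+2)$-path, since $\rho\ge k$. Moreover,
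$$\lceil L/b\rceil=O\big(\max\{1,\sqrt u/M\}\log^{3/2}u\big).$$
By (6), the subspaces associated with $f'$ satisfy
$$\operatorname{rd}R_y(I)\le\lceil L/b\rceil^k\big(2(k+1)\beta+k\delta\big)\le(O(c)+o(1))\log^{-k}u.$$
Again this contradicts Lemma 5. ∎

**Proof of Theorem 1.** By Lemma 1 there are at most $e^{\epsilon_0u}/\alpha$ answers. This handles bounded $u$, so assume that $u$ is large.

Since $\alpha>1/(k+2)$, the number $a=\ln(\alpha(k+2))$ is positive. Let $M=\lfloor a/(2\epsilon)\rfloor$. By Lemma 1, a ball of radius $M$ contains at most $e^{a/2}/\alpha<k+2$ answers. If $M\ge k$, then $M\ge a/(4\epsilon)$, and Theorem 2(b) gives the bound.

If $M<k$, then $\epsilon>a/(2k)$. We have $\alpha>\operatorname{Ring}_{\epsilon_0}(k+2)\ge\operatorname{Ring}_\epsilon(k+2)$, so Lemma 1 excludes rainbow $(k+2)$-paths. Theorem 2(a), with $D=\lceil e^{\epsilon_0k}/\alpha\rceil$, gives
$$H_\infty(Y)\le k\log\sqrt u+\tfrac{3k}2\log\log u+O(1).$$
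This implies the bound, because $\epsilon$ is bounded below in this case. ∎

### Proofs: Utility

**Proof of Proposition 1.** Call two answers adjacent if they occur at adjacent databases. Their output distributions $p,p'$ satisfy $|p(z)-p'(z)|\le t(p(z)+p'(z))$, so their total variation distance is at most $t$.

The answer graph is connected. List its vertices so that each one after the first is adjacent to an earlier one. Adding an answer to the list then increases $\sum_z\max_yp(z|y)$ by at most $t$. Under a prior that makes $Y$ uniform, the utility is at most $(1+(r-1)t)/r$. ∎

**Lemma 7.** *For $k\ge1$ and $\theta>0$ there is $\eta\in(0,1]$ with the following property. Let $\gamma=\eta\min\{\epsilon,1\}$ and $0<\alpha\le(1-2\theta)\operatorname{Clique}_\epsilon(k+1)$. Suppose that, for all $x$,*
$$\Phi(x):=\sum_ye^{-\gamma\operatorname{dist}(x,A_y)}\le k+1+\eta.$$
*Then (3) defines an $\epsilon$-differentially private mechanism with guaranteed utility at least $\alpha$.*

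*Proof.* Choose $\eta$ with $e^\eta(k+\eta)-k\le\theta$ and $2\eta(k+2)\le\theta$.

Each $p(y|x)$ is $\alpha e^{-\gamma\operatorname{dist}(x,A_y)}$ times a factor in $\{1,e^{\gamma-\epsilon}\}$. Between adjacent databases it changes by a ratio of at most $e^\gamma e^{\epsilon-\gamma}=e^\epsilon$.

The remaining probability satisfies
$$p(\bot|x)=1-\alpha\big(1+e^{\gamma-\epsilon}(\Phi(x)-1)\big)\ge1-\alpha(1+ke^{-\epsilon})-\theta\ge\theta.$$
For $x\sim x'$,
$$|p(\bot|x)-p(\bot|x')|\le|\Phi(x)-\Phi(x')|\le(e^\gamma-1)(k+2)\le2\gamma(k+2)\le\theta\epsilon.$$
So the ratio for $\bot$ is at most $1+\epsilon\le e^\epsilon$. Finally, $p(f(x)|x)=\alpha$ for every $x$. ∎

**Proof of Theorem 3.** Distinct $i$-boxes are at $\ell_\infty$-distance more than $2M$. A cube of side $2M$ therefore meets at most one $i$-box for each $i$. Under $\operatorname{cnt}$, a ball of radius $nM$ maps into a union of $n^k$ such cubes, so it contains at most $(k+1)n^k$ answers. Hence
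$$\Phi(x)\le(k+1)\Big(1+\sum_{n\ge2}n^ke^{-\gamma M(n-1)}\Big).$$
Take $\eta$ and $\gamma$ from Lemma 7, and let $M=\lceil C'/\gamma\rceil$ for a large $C'=C'(k,\theta)$. Then $\Phi\le k+1+\eta$, and the lemma applies.

Under the uniform prior, the $k$ counts are independent binomial variables with success probability in $[1/3,1/2]$. Each takes any given value with probability $O_k(u^{-1/2})$. A box has $2Mk$ integers on each side. So each answer has probability $O_k(\min\{1,M/\sqrt u\}^k)$, which gives the bound on $H_\infty(Y)$. ∎

**Proof of Proposition 2.** (a) Take $\eta$ and $\gamma$ from Lemma 7, with $k=1$ and $\theta$ small enough for the given $\alpha$. For a small constant $0<c<\gamma/8$, the greedy construction gives a binary code with $\lfloor e^{cu}\rfloor$ words and minimum distance at least $u/4$. Let $f(x)=x$ on the code, and give all other databases one common answer.

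At most one codeword is at distance less than $u/8$ from any database. Thus $\Phi\le2+e^{cu-\gamma u/8}$, and Lemma 7 applies for large $u$. Under the uniform prior on the code, (1) gives leakage $\Omega(u)$.

(b) Take $m=\lfloor u^{1/4}\rfloor$ disjoint groups of the same odd size $\Theta(u/m)$, and let $f$ list their majorities. Then $H_\infty(Y)=m$. Release the count of each group plus independent integer noise, where the value $n$ has probability proportional to $e^{-\epsilon|n|}$. This is $\epsilon$-differentially private, because an individual affects only one count.

The noise has bounded mean absolute value, and each count takes any given value with probability $O(\sqrt{m/u})$. So the probability that the noise changes some majority is $O(m\sqrt{m/u})=o(1)$. The utility is therefore $1-o(1)$, and the leakage is $m-o(1)$. ∎
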